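# ON THE CLARKE SUBDIFFERENTIAL OF AN INTEGRAL FUNCTIONAL ON A BANACH FUNCTION SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the integral functional of a normal integrand on $X(E)$, where $X$ is any Banach function space with the Fatou property and $E$ is a separable Banach space. We suppose that it is finite at $x$ and bounded below near $x$. Giner's upper bound for the Clarke derivative, known on $L_p$, $p<\infty$, is shown to hold in every direction where this derivative is not $+\infty$. The Clarke subdifferential, when nonempty, is the sum of the set of selections of a multifunction and of a cone of singular functionals. If the integrand is Lipschitz near $x(\omega)$, with arbitrary constants, this multifunction is the subdifferential of the integrand. We also characterize the spaces on which Giner's conclusions hold unchanged.

*AMS subject classification:* 28A25, 49J52, 46E30.
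*Key words and phrases:* Integral functional, epi-derivative, Banach function space, singular functional.

## 0. Introduction

The subdifferential of a convex integral functional
$$x\longmapsto I_f(x)=\int_\Omega^* f\big(\omega,x(\omega)\big)\,d\mu(\omega)$$
is understood well beyond the spaces $L_p$, $p<\infty$. On $L_\infty$ and on Orlicz spaces, R. T. Rockafellar [17], V. L. Levin [14] and A. Kozek [13] showed that a subgradient is a selection of the subdifferential of the integrand plus a singular functional normal to the domain.

For nonconvex integrands, the Lipschitz case is treated in F. H. Clarke's book [3] and, on Orlicz and Köthe spaces, in [15]. E. Giner [8] removed the Lipschitz assumption on $L_p(\Omega,E)$, with $1\le p<\infty$ and $\dim E<\infty$. Under a lower growth condition he proved
$$(I_f)^\uparrow(x;y)\le I_{f^\uparrow(x;\cdot)}(y)\quad\text{for all }y,\tag{0.1}$$
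$$\partial^\uparrow I_f(x)\subset\{x^*\in L_q:\ x^*(\omega)\in\partial^\uparrow f(\omega,x(\omega))\text{ a.e.}\}.\tag{0.2}$$
Cases of equality were found by Giner [9] and by Giner and J.-P. Penot [10]. Recently P. Evgeniev [6], using [7], proved equality in (0.2) on $L_p\times L_r$, with finite exponents and separable reflexive ranges. He assumes that $f(\omega,\cdot)$ is Lipschitz near $x(\omega)$, that $I_f$ is lower semicontinuous at $x$, and that $\partial^\uparrow I_f(x)\neq\emptyset$. He also treats $L_\infty\times L_1$ under a summable Lipschitz condition in the first variable. On $L_\infty$, A. D. Ioffe [11] described the subgradients having a density, and Z. Páles and V. Zeidan [16] studied indicator integrands.

These non-Lipschitz results all concern Lebesgue spaces. Here we work on an arbitrary Banach function space with the Fatou property, or on a finite product of such spaces. The growth condition is replaced by boundedness of $I_f$ from below near $x$. We prove that (0.1) can fail only when its left side is $+\infty$, and that a nonempty subdifferential splits as in the convex theory:
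$$\partial^\uparrow I_f(x)=\{\text{selections of a multifunction }\Gamma\}+\{\text{singular functionals}\le0\text{ on }\operatorname{dom}(I_f)^\uparrow(x;\cdot)\}.$$
The proof of (0.1) in [8] uses dominated convergence in the norm, which is no longer available. Its substitute is a zero–infinity law (Proposition 3.5): sets of small measure contribute either $0$ or $+\infty$ to the Clarke derivative.

The main theorem is in Section 3. Section 4 gives cases of equality, which include Evgeniev's theorem for finite exponents, and a criterion for nonemptiness. Section 5 shows that the hypotheses on the space in three of these statements are necessary. In particular, (0.1) and (0.2) hold for all the functionals considered exactly when the norm is order continuous. We do not identify $\Gamma$ for every non-Lipschitz integrand.

## 1. Preliminaries

Let $\varphi$ be an extended real function on a Banach space, finite at $x$. The epigraph of $\varphi^\uparrow(x;\cdot)$ is the Clarke tangent cone to $\operatorname{epi}\varphi$ at $(x,\varphi(x))$, and $\partial^\uparrow\varphi(x)$ is the set of continuous linear minorants of $\varphi^\uparrow(x;\cdot)$. We use the following facts from [18]. Either $\varphi^\uparrow(x;0)=0$ and $\partial^\uparrow\varphi(x)\neq\emptyset$, or $\varphi^\uparrow(x;0)=-\infty$ and $\varphi^\uparrow(x;\cdot)$ has no finite value. If $\varphi$ is lower semicontinuous (l.s.c.) at $x$, then
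$$\varphi^\uparrow(x;y)=\sup_{\varepsilon>0}\ \limsup_{\substack{z\to x,\ \varphi(z)\to\varphi(x)\\ t\to0_+}}\ \inf_{\|v-y\|\le\varepsilon}\frac{\varphi(z+tv)-\varphi(z)}t .\tag{1.1}$$

The first lemma is a form of J. S. Treiman's [19, Lemma 2.1].

LEMMA 1.1. *Let $\varphi$ be finite at $z$, and l.s.c. and $>-\infty$ on the closed ball of centre $z$ and radius $t(\|y\|+\varepsilon)$. Suppose that $\varphi(z+tv)>\varphi(z)+ct$ whenever $\|v-y\|\le\varepsilon$. Then this ball contains a point $\zeta$ with $\varphi(\zeta)\le\varphi(z)+|c|t$ such that, for all small $s>0$,*
$$\varphi(\zeta+sv)>\varphi(\zeta)+cs\quad\text{whenever }\|v-y\|\le\varepsilon .$$

PROOF. Write $(z_1,s_1)\preceq(z_2,s_2)$ if $s_1\le s_2\le t$,
$$\|z_2-z_1-(s_2-s_1)y\|\le\varepsilon(s_2-s_1),\qquad\varphi(z_2)-cs_2\le\varphi(z_1)-cs_1 .$$
A chain above $(z,0)$ converges, and its limit is an upper bound by lower semicontinuity. So there is a maximal pair $(\zeta,s_0)\succeq(z,0)$. The hypothesis gives $s_0<t$, and maximality gives the conclusion for $s\le t-s_0$. ∎

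Let $(\Omega,\mathcal S,\mu)$ be a nontrivial complete $\sigma$-finite measure space. Fix a bounded $\pi>0$ with $\int\pi\,d\mu=1$, and put $P=\pi\mu$. Integrals are taken with respect to $\mu$.

A *Banach function space* is a Banach space $X$ of classes of real measurable functions with three properties:

- it contains a strictly positive function;
- if $|u|\le|v|$ and $v\in X$, then $u\in X$ and $\|u\|\le\|v\|$;
- (Fatou property) if a bounded sequence $u_n$ tends to $u$ a.e., then $u\in X$ and $\|u\|\le\liminf\|u_n\|$.

Its associate space $X'=\{k:ku\in L_1\text{ for all }u\in X\}$ is again of this kind [21, Chapter 15]. Examples are $L_p$ for $1\le p\le\infty$ and the Musielak–Orlicz, Marcinkiewicz and Morrey spaces.

Given such spaces $X_1,\dots,X_m$ and nonzero separable Banach spaces $E_1,\dots,E_m$, we put
$$E=E_1\times\dots\times E_m,\qquad\mathcal X=X_1(E_1)\times\dots\times X_m(E_m),$$
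with the sum norms $|\cdot|$ and $\|\cdot\|$. Here $X_i(E_i)$ consists of the measurable $y:\Omega\to E_i$ with $|y|\in X_i$. When $m=1$ we write $X$ for $X_1$. There are functions $w>0$ in every $X_i$ and $w'>0$ in every $X_i'$ such that
$$|y|\le w\ \Rightarrow\ \|y\|\le1,\qquad\int w'|y|\le\|y\|.\tag{1.2}$$
Norm convergence therefore implies convergence in $P$-measure. We set
$$\mathcal X_a=\{y\in\mathcal X:\ \|1_By\|\to0\text{ as }P(B)\to0\},$$
a closed subspace. The norm is *order continuous* if $\mathcal X_a=\mathcal X$.

Call a set $A$ *moderate* if $\mu(A)<\infty$ and $w,w'$ are bounded away from $0$ on $A$. Then $\int_A|y|\le c_A\|y\|$ for a constant $c_A$. Some statements use one of the following conditions.

$(H_\infty)$ $\Omega$ is a countable union of moderate sets $A$ such that, for each $i$, $\|1_S\|_{X_i}\to0$ when $S\subset A$ and $\mu(S)\to0$.

$(H_1)$ $\Omega$ is a countable union of moderate sets $A$ such that, for each $i$, $\mu(S)=o(\|1_S\|_{X_i})$ when $S\subset A$ and $\mu(S)\to0$.

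The required properties of $A$ pass to subsets and finite unions. Among rearrangement invariant spaces on $[0,1]$, $(H_\infty)$ excludes only $L_\infty$ and $(H_1)$ excludes only $L_1$ (see [1, Chapter 2]). On a moderate set the estimate
$$\mu\big(A\cap\{|u|\ge\lambda/2\}\big)\le\kappa\|u\|\quad\text{for all }u\in\mathcal X\text{ of small norm}\tag{1.3}$$
holds with $\kappa=2c_A/\lambda$. If $A$ is as in $(H_1)$, it holds with every $\kappa>0$.

Let $\mathcal X'$ be the space of weak\* measurable $x^*:\Omega\to E^*$ such that $\langle x^*,y\rangle\in L_1$ for all $y\in\mathcal X$. Integration embeds it in $\mathcal X^*$. For a multifunction $\Gamma$, we denote by $\mathcal X'(\Gamma)$ the set of its selections in $\mathcal X'$. A functional $\ell\in\mathcal X^*$ is *singular* if for each $y$ there are sets $A_k\uparrow\Omega$ with $\ell(1_Ay)=0$ for all $A\subset A_k$. The following decomposition is classical (compare [14]).

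LEMMA 1.2. *Every $\ell\in\mathcal X^*$ is uniquely the sum of an element of $\mathcal X'$ and a singular functional.*

PROOF. By the Yosida–Hewitt theorem [20], $A\mapsto\ell(1_Ay)$ is uniquely the sum of a measure $h_y\mu$ and an additive set function vanishing on the subsets of sets $A_k\uparrow\Omega$. The map $y\mapsto h_y\in L_1$ is linear and continuous, and $h_{1_Ay}=1_Ah_y$.

Let $E_0$ be a countable dense rational subspace of $E$. By pasting and (1.2), the supremum of $|h_{we}|$ over $e\in E_0$, $|e|\le1$, is integrable. Hence $e\mapsto h_{we}(\omega)/w(\omega)$ extends, for almost all $\omega$, to some $x^*(\omega)\in E^*$. We have $h_y=\langle x^*,y\rangle$ when $y/w$ takes its values in $E_0$, and such $y$ are dense by (1.2). The identity follows for all $y$, and $\ell-x^*$ is singular. ∎

Let $f:\Omega\times E\to\mathbb R\cup\{\infty\}$ be a normal integrand, that is, jointly measurable with each $f_\omega=f(\omega,\cdot)$ l.s.c. We define $I_f(z)$ as the infimum of $\int u$ over the integrable $u\ge f(z)$, where $f(z)$ denotes $\omega\mapsto f(\omega,z(\omega))$. We fix $x\in\mathcal X$ with $I_f(x)$ finite and consider the condition

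(B) $I_f$ *is bounded below on a neighbourhood of* $x$.

It follows from the growth condition of [8], and also from lower semicontinuity of $I_f$ at $x$.

In all proofs we translate so that $x=0$ and $f_\omega(0)=0$, and we write $F=I_f$. Under (B) we fix $M,\rho>0$ with $F(z)\ge-M$ for $\|z\|\le\rho$. We put $[z]=\|z\|+\int|f(z)|$. Part (b) below corresponds to [8, Proposition 3.4] and [6, Lemma 2.2].

LEMMA 1.3. *Assume* (B).

(a) *For each $A\in\mathcal S$, the function $z\mapsto\int_Af(z)$ is l.s.c. and $\ge-M$ on $\{\|z\|<\rho\}$.*

(b) *If $\|z_n\|\to0$ and $\limsup F(z_n)\le0$, then $[z_n]\to0$.*

PROOF. Restricting $z$ to $\{f(z)<0\}$ gives $\int f(z)^-\le M$ for $\|z\|\le\rho$. Let $z_n\to z$ with $\|z\|<\rho$, and pass to a subsequence with $\sum\|z_n-z\|\le\rho-\|z\|$. It converges a.e. Every function pasted from finitely many $z_n$ has norm at most $\rho$, so $\int\sup_nf(z_n)^-\le M$. Fatou's lemma gives (a). If $z=0$, then $f(z_n)^-\to0$ a.e., hence in $L_1$, and (b) follows. ∎

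## 2. Measurability questions

We freely use the measurable projection and selection theorems and Castaing representations [2, Chapter III]. The first lemma adapts [8, Proposition 2.2]; see also [7, Lemma 3.1]. For $\xi\in E\times\mathbb R$ put
$$\delta_n(\omega,\xi)=\sup\{t^{-1}\operatorname{dist}(a+t\xi,\operatorname{epi}f_\omega):\ a\in\operatorname{epi}f_\omega,\ |a|<1/n,\ 0<t<1/n\}.$$

LEMMA 2.1. *The functions $\delta_n$ and $(\omega,e)\mapsto f_\omega^\uparrow(0;e)$ are jointly measurable, and $\operatorname{epi}f^\uparrow_\omega(0;\cdot)$ has a Castaing representation.*

PROOF. In the supremum we may restrict $t$ to the rationals and $a$ to a Castaing representation of $\operatorname{epi}f_\omega$. Thus $\delta_n$ is measurable in $\omega$ and $1$-Lipschitz in $\xi$. Finally, $\operatorname{epi}f_\omega^\uparrow(0;\cdot)=\{\xi:\inf_n\delta_n(\omega,\xi)=0\}$. ∎

For $y\in E$, $\beta\in\mathbb R$ and $K\ge0$, call $e\in\operatorname{dom}f_\omega$ a *$(y,\beta,K)$-point of radius $\lambda$* if, for some $\tau>0$,
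$$f_\omega(e+u)\ge f_\omega(e)+\beta t-K|u-ty|\qquad(|u|<\lambda,\ 0\le t<\tau).\tag{2.1}$$
We say that such points *accumulate* if some sequence of them satisfies $e_n\to0$ and $f_\omega(e_n)\to0$.

LEMMA 2.2. *If $y$ and $K$ depend measurably on $\omega$ and $\beta,\lambda,\tau$ are fixed, the set of $(\omega,e)$ satisfying* (2.1) *is jointly measurable. The set of $\omega$ where $(y,\beta,K)$-points accumulate, with radius $\lambda$ or with unspecified radii, is measurable.*

PROOF. It suffices to test (2.1) for rational $t$ and on a Castaing representation of $\operatorname{epi}f_\omega$. The second assertion follows by projection. ∎

LEMMA 2.3. *Any nonempty family of measurable maps $\Omega\to E\times\mathbb R$ contains a sequence $(a_j)$ such that each member $a$ satisfies $a(\omega)\in\operatorname{cl}\{a_j(\omega):j\ge1\}$ a.e.*

PROOF. For each set $V$ of a countable base, take countably many members realizing the essential union of the sets $a^{-1}(V)$. ∎

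## 3. Epi-derivative and subdifferential of an integral functional on a Banach function space

Put $D=\{y\in\mathcal X:(I_f)^\uparrow(x;y)<\infty\}$, and let $N$ be the cone of singular functionals which are nonpositive on $D$. Our principal result is the following.

THEOREM. *Let $f$ be a normal integrand such that $I_f$ is finite at $x\in\mathcal X$ and* (B) *holds.*

(a) *For every $y\in D\cup\mathcal X_a$,*
$$(I_f)^\uparrow(x;y)\le I_{f^\uparrow(x;\cdot)}(y).$$

(b) *If $\partial^\uparrow I_f(x)\ne\emptyset$, there is a multifunction $\Gamma$, with weak\* closed convex values in $E^*$, such that*
$$\partial^\uparrow I_f(x)=\mathcal X'(\Gamma)+N .$$

(c) *In* (b) *we have $\Gamma(\omega)\subset\partial^\uparrow f_\omega(x(\omega))$ a.e. in each of two cases: when $(H_\infty)$ holds; and when $m=1$ and almost every $f_\omega$ is continuous at $x(\omega)$ relative to its domain.*

(d) *If the norm is order continuous, then $\partial^\uparrow I_f(x)\subset\mathcal X'(\partial^\uparrow f(x))$, even without* (B).

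The proof comes at the end of the section. Until then we assume (B) and fix $y\in\mathcal X$. For $[z]$ and $t>0$ small, put
$$\Delta_{z,t}(v)=\frac{f(z+tv)-f(z)}t,\qquad Q_\varepsilon(A,z,t)=\inf_{\|v-y\|\le\varepsilon}\int_A\Delta_{z,t}(v)\in(-\infty,\infty].$$
Pasting shows that, for disjoint $A$ and $B$,
$$Q_{\varepsilon+\varepsilon'}(A\cup B,z,t)\le Q_\varepsilon(A,z,t)+Q_{\varepsilon'}(B,z,t).\tag{3.1}$$
A sequence $(z_n,t_n)$ is *null* if $[z_n]+t_n\to0$. We define
$$\nu_\varepsilon(A)=\limsup_{[z]+t\to0}Q_\varepsilon(A,z,t),\qquad\nu(A)=\sup_{\varepsilon>0}\nu_\varepsilon(A),$$
$$\gamma=\gamma(y)=\sup_{\varepsilon>0}\ \limsup_{[z]+t+P(B)\to0}Q_\varepsilon(B,z,t).$$
By (1.1) and Lemma 1.3, $\nu(\Omega)=F^\uparrow(0;y)$. Taking $B=\emptyset$ shows that $\gamma\ge0$.

The next lemma brings lower estimates on disjoint sets to a common scale. Treiman's lemma serves the same purpose for two fixed sets in [6, Lemma 2.4].

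LEMMA 3.1. *For $i=1,\dots,l$, let $(z_n^i,t_n^i)$ be null sequences with $Q_\varepsilon(A_n^i,z_n^i,t_n^i)>c_i$, where $A_n^1,\dots,A_n^l$ are disjoint for each $n$. Then there is a null sequence $(z_n,t_n)$ such that*
$$Q_\varepsilon\Big(\bigcup_iA_n^i,z_n,t\Big)\ge\sum_ic_i\qquad(0<t\le t_n).$$

PROOF. Apply Lemma 1.1 to $z\mapsto\int_{A_n^i}f(z)$ at $z_n^i$, obtaining $\zeta_n^i$, and put $z_n=\sum_i1_{A_n^i}\zeta_n^i$. Then $\|z_n\|\to0$ and $\limsup F(z_n)\le0$, so $[z_n]\to0$. For $t$ small, add the $l$ inequalities given by that lemma. ∎

LEMMA 3.2. *If $\partial^\uparrow F(0)\ne\emptyset$, there are $L>0$ and a null sequence $(z_n,t_n)$ such that*
$$F(z_n+tv)\ge F(z_n)-Lt\qquad(\|v\|\le1,\ 0<t\le t_n).$$

PROOF. Take $y=0$. Since $F^\uparrow(0;0)=0$, we have $Q_\varepsilon(\Omega,\cdot,\cdot)>-1$ along some null sequence, for some $\varepsilon$. Apply Lemma 3.1 with $l=1$ and rescale, with $L=1/\varepsilon$. ∎

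LEMMA 3.3. *If $P(B_n)\to0$ and $\varepsilon>0$, there are $t_n\to0_+$ with $\liminf Q_\varepsilon(B_n,0,t_n)\ge-2M\varepsilon/\rho$.*

PROOF. Fix $t$ with $t(\|y\|+\varepsilon)\le\rho/2$, and suppose that $\liminf_nQ_\varepsilon(B_n,0,t)<-c<0$. There are sets $S_k$ with $P(S_k)\to0$ and functions $v_k$ with
$$\|v_k-y\|\le\varepsilon,\qquad\int_{S_k}f(tv_k)<-ct .$$
After passing to a subsequence and removing from each $S_k$ the later sets, we may assume them disjoint.

Let $l=\lceil\rho/(2t\varepsilon)\rceil$ and $z=t\sum_{k\le l}1_{S_k}v_k$. Then $\|z\|\le t\|y\|+lt\varepsilon\le\rho$. Hence $M\ge lct$, so $c\le2M\varepsilon/\rho$. A diagonal choice of $t_n$ completes the proof. ∎

LEMMA 3.4. *Let $\alpha,\eta>0$, $\|u_j\|\le\alpha$, $c_j\ge0$, $\int c_j\le\eta$ and $\sum P(S_j)<\infty$. There is a measurable index $J:\Omega\to\mathbb N$ such that $\omega\notin S_{J(\omega)}$ a.e. and the pasted functions satisfy*
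$$\|u_J\|\le(m+2)\alpha,\qquad\int c_J\le(m+2)\eta .$$

PROOF. Komlós' theorem [12] states that a bounded sequence in $L_1$ has a subsequence all of whose subsequences are a.e. Cesàro convergent. By (1.2), we may therefore assume that the Cesàro means of the components $|u_j^i|$ and of $c_j$ converge a.e., to $r^i$ and $c$. The Fatou property gives $\sum_i\|r^i\|_{X_i}\le\alpha$, and Fatou's lemma gives $\int c\le\eta$.

For $\theta>0$, the Cesàro means of
$$\sum_{i=1}^m\frac{|u_j^i|}{r^i+\theta w}+\frac{c_j}{c+\theta\pi}$$
have a limit $<m+1$. So at almost every $\omega$ this expression is $<m+1$ for infinitely many $j$. Almost every $\omega$ lies in only finitely many $S_j$. Let $J(\omega)$ be the first such $j$ with $\omega\notin S_j$, and take $\theta$ small. ∎

PROPOSITION 3.5. *Either $\gamma=0$ or $\gamma=\infty$.*

PROOF. Suppose that $0<\gamma<\infty$. Put $k=m+2$ and $\eta=\gamma/(4k+1)$. There are $\varepsilon>0$, a null sequence $(z_n,t_n)$ and sets $B_n$ with $P(B_n)\to0$ such that
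$$Q_{2\varepsilon}(B_n,z_n,t_n)>\gamma-\eta=4k\eta .\tag{3.2}$$
For large $n$ we also have $Q_\varepsilon(B,z_n,t_n)<\gamma+\eta$ for all $B\subset B_n$. By (3.1), it follows that $Q_\varepsilon(S,z_n,t_n)>-2\eta$ for all $S\subset B_n$. Therefore
$$\int_{B_n}\Delta_{z_n,t_n}(v)^-\le2\eta\qquad(\|v-y\|\le\varepsilon).\tag{3.3}$$

Fix such an $n$. We claim that there is $\kappa_n>0$ with
$$Q_{\varepsilon/k}(B_n\setminus S,z_n,t_n)>\eta\quad\text{whenever }P(S)\le\kappa_n .$$
Otherwise there are $S_j$ and $v_j$ with
$$P(S_j)\le2^{-j},\qquad\|v_j-y\|\le\varepsilon/k,\qquad\int_{B_n\setminus S_j}\Delta_{z_n,t_n}(v_j)\le2\eta .$$
By (3.3), the functions $c_j=1_{B_n\setminus S_j}\Delta_{z_n,t_n}(v_j)^+$ have integrals at most $4\eta$. Lemma 3.4, applied with $u_j=v_j-y$, gives $v=v_J$ such that $\|v-y\|\le\varepsilon$ and $\int_{B_n}\Delta_{z_n,t_n}(v)\le4k\eta$. This contradicts (3.2) and proves the claim.

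Pass to a subsequence with $\sum_{j>n}P(B_j)\le\kappa_n$. The sets $C_n=B_n\setminus\bigcup_{j>n}B_j$ are disjoint, and $Q_{\varepsilon/k}(C_n,z_n,t_n)>\eta$. Apply Lemma 3.1 to $C_{n+1},\dots,C_{n+l}$. The $P$-measure of their union tends to $0$ as $n\to\infty$, so $\gamma\ge l\eta$. Since $l$ is arbitrary, this is a contradiction. ∎

PROPOSITION 3.6. *If $\gamma=0$, $g$ is integrable on $A$ and $f^\uparrow(0;y)\le g$ a.e. on $A$, then $\nu(A)\le\int_Ag$.*

PROOF. Let $(z_n,t_n)$ be null and $\varepsilon>0$. Let $B_n$ be the set of $\omega\in A$ at which no $v\in E$ satisfies both
$$|v-y|\le\varepsilon w\quad\text{and}\quad\Delta_{z_n,t_n}(v)\le g+\varepsilon\pi .$$
Every subsequence has a further subsequence along which $(z_n,f(z_n))\to0$ a.e. Along it, (1.1) shows that almost every $\omega$ eventually leaves $B_n$. Hence $P(B_n)\to0$.

Measurable selection on $A\setminus B_n$ and (3.1) give
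$$Q_{2\varepsilon}(A,z_n,t_n)\le\int_{A\setminus B_n}g+\varepsilon+Q_\varepsilon(B_n,z_n,t_n).$$
As $\gamma=0$, we obtain $\nu_{2\varepsilon}(A)\le\int_Ag+\varepsilon$. Let $\varepsilon\to0$. ∎

PROPOSITION 3.7. *Suppose that $F^\uparrow(0;y)$ is finite. Then $\gamma=0$, and there is $g_y\in L_1$ such that*
$$\nu(A)=\int_Ag_y\quad(A\in\mathcal S),\qquad g_y\le f^\uparrow(0;y)\ \text{a.e.}$$
*Moreover, for every $\varepsilon>0$, every null sequence and all sets $A_n$,*
$$\limsup_n\big(Q_\varepsilon(A_n,z_n,t_n)-\nu(A_n)\big)\le0 .\tag{3.4}$$

PROOF. It suffices to consider $\varepsilon\le1$. The subdifferential is nonempty, so we can apply Lemma 3.2 to the directions $1_Av$. This gives a null sequence along which
$$Q_\varepsilon(A,\cdot,\cdot)\ge-C,\qquad C=L(\|y\|+1),$$
for all $A$. Use this sequence on the complements $A_n^c$ in Lemma 3.1. We obtain
$$\limsup_nQ_\varepsilon(A_n,z_n,t_n)\le\nu(\Omega)+C$$
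for all sets $A_n$ and all null sequences. Hence $\gamma<\infty$, so $\gamma=0$ by Proposition 3.5. Also $-C\le\nu_\varepsilon\le\nu\le\nu(\Omega)+C$.

On disjoint sets $\nu$ is subadditive by (3.1) and superadditive by Lemma 3.1. So it is finitely additive. By (3.1) again, $\nu_{2\varepsilon}(\Omega)\le\nu_\varepsilon(A)+\nu(A^c)$, that is,
$$0\le\nu(A)-\nu_\varepsilon(A)\le\nu(\Omega)-\nu_{2\varepsilon}(\Omega).$$
Thus $\nu_\varepsilon\to\nu$ uniformly on $\mathcal S$ as $\varepsilon\to0$.

Let $\varepsilon'\le\varepsilon$. Apply Lemma 3.1 to $A_n$ and $A_n^c$, along subsequences on which both terms below have limits. This gives
$$\limsup_n\big(Q_{\varepsilon'}(A_n,z_n,t_n)+\nu_{\varepsilon'}(A_n^c)\big)\le\nu(\Omega).$$
Since $Q_\varepsilon\le Q_{\varepsilon'}$, letting $\varepsilon'\to0$ proves (3.4).

Now let $P(B_n)\to0$. We have $\limsup\nu_\varepsilon(B_n)\le\gamma=0$, so $\limsup\nu(B_n)\le0$ by uniform convergence. Lemma 3.3 and (3.4) give $\liminf\nu(B_n)\ge-2M\varepsilon/\rho$ for every $\varepsilon$. Hence $\nu(B_n)\to0$. So $\nu$ is countably additive and has a density $g_y$.

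Finally, apply Proposition 3.6 to $A=\{f^\uparrow(0;y)<g_y\}$ and $g=\max\{f^\uparrow(0;y),g_y-\pi\}$. As $g<g_y$ on $A$, this set is negligible. ∎

PROOF OF THE THEOREM. (a) There is nothing to prove if $F^\uparrow(0;y)=-\infty$. If it is finite, then $\gamma=0$ by Proposition 3.7. If $y\in\mathcal X_a$, the choice $v=1_{B^c}y$ shows that $\gamma=0$. In both cases Proposition 3.6, with $A=\Omega$, gives the inequality.

(b) Now $F^\uparrow(0;\cdot)$ is finite on $D$. Apply Lemma 2.3 to the pairs $(y,g_y)$, $y\in D$. It gives a sequence $(y_j)$ in $D$, and we put
$$\Gamma(\omega)=\{e^*\in E^*:\ \langle e^*,y_j(\omega)\rangle\le g_{y_j}(\omega)\text{ for all }j\}.\tag{3.5}$$
For each $y\in D$ and almost every $\omega$, all $e^*\in\Gamma(\omega)$ satisfy $\langle e^*,y(\omega)\rangle\le g_y(\omega)$. Integrating, we get $\mathcal X'(\Gamma)+N\subset\partial^\uparrow F(0)$.

Conversely, let $\ell=x^*+\ell_s\in\partial^\uparrow F(0)$ be decomposed as in Lemma 1.2, and let $y\in D$. Using the directions $1_Av$ in (1.1), we see that
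$$\ell(1_Ay)\le F^\uparrow(0;1_Ay)\le\nu(A)=\int_Ag_y .$$
Choose $A_k\uparrow\Omega$ with $\ell_s(1_Ay)=0$ for $A\subset A_k$. Taking $A\subset A_k$ gives $\langle x^*,y\rangle\le g_y$ a.e. Taking $A=A_k^c$ gives
$$\ell_s(y)=\ell_s(1_{A_k^c}y)\le\int_{A_k^c}\big(g_y-\langle x^*,y\rangle\big)\longrightarrow0 .$$
Thus $x^*\in\mathcal X'(\Gamma)$ and $\ell_s\in N$.

(c) Let $(e,r)$ be a member of a Castaing representation of $\operatorname{epi}f^\uparrow(0;\cdot)$. It suffices to cover $\Omega$, up to a negligible set, by countably many moderate sets $A$ on which $e,r$ are bounded and for which $\gamma(1_Ae)=0$. Indeed, Propositions 3.6 and 3.7 then give $y=1_Ae\in D$ and $g_y\le r$ on $A$. So $\langle e^*,e(\omega)\rangle\le r(\omega)$ for $e^*\in\Gamma(\omega)$, a.e., and the inclusion follows by density.

Under $(H_\infty)$ we can choose $A$ with $1_Ae\in\mathcal X_a$, which settles the first case.

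In the second case, Egorov's theorem lets us choose $A$ on which both $\delta_n(\cdot,(e,r))$ and
$$\sup\{|f_\omega(u)|:u\in\operatorname{dom}f_\omega,\ |u|<1/n\}$$
tend uniformly to $0$. Given $\varepsilon>0$, there is then $\lambda>0$ with the following property. If $[z]<\infty$ and $t<\lambda$, we can select $v$ on $A\cap\{|z|<\lambda\}$ with
$$|v-e|\le\varepsilon w/2,\qquad\Delta_{z,t}(v)\le r+1 .$$
Put $v=0$ elsewhere. Since $m=1$,
$$\|v-1_Ae\|\le\frac\varepsilon2+\frac{\|z\|}\lambda\sup_A|e|,\qquad\int_B\Delta_{z,t}(v)\le\int_{A\cap B}(|r|+1).$$
Hence $\gamma(1_Ae)=0$.

(d) If $\mathcal X=\mathcal X_a$, then $(H_\infty)$ holds and all singular functionals vanish. So under (B) the assertion follows from (b) and (c).

Suppose that (B) fails, and take $v_k\to0$ with $F(v_k)\to-\infty$. The sets $S_k=\{f(v_k)<-\pi\}$ satisfy $P(S_k)\to0$, by lower semicontinuity of $f_\omega$. Moreover $\int_{S_k}f(v_k)\le F(v_k)+1$. For any $z$ with $F(z)<\infty$, the functions $z_k=1_{S_k^c}z+1_{S_k}v_k$ tend to $z$ by order continuity, and $F(z_k)\to-\infty$. The closure of $\operatorname{epi}F$ is therefore a union of vertical lines. Thus $(0,-1)$ is Clarke tangent to it, and $\partial^\uparrow F(0)=\emptyset$. ∎

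## 4. Cases of equality

We denote by $\partial_Lf_\omega(x(\omega))$ the limiting subdifferential. It consists of the weak\* limits of sequences of Fréchet subgradients at points $e_n\to x(\omega)$ with $f_\omega(e_n)\to f_\omega(x(\omega))$. The multifunction $\Gamma$ is the one defined in (3.5).

THEOREM 4.1. *Assume* (B) *and $\partial^\uparrow I_f(x)\neq\emptyset$.*

(a) *Suppose that almost every $f_\omega$ is Lipschitz near $x(\omega)$, with a constant and a neighbourhood depending arbitrarily on $\omega$. Then equality holds in* (0.1) *on $D\cup\mathcal X_a$. If $m=1$ or $(H_\infty)$ holds, then also*
$$\partial^\uparrow I_f(x)=\mathcal X'(\partial^\uparrow f(x))+N .$$

(b) *Suppose that $(H_1)$ holds, $f$ being any normal integrand. Then equality holds in* (0.1) *whenever neither side is $+\infty$, and $\partial_Lf_\omega(x(\omega))\subset\Gamma(\omega)$ a.e.*

To decide whether the subdifferential is nonempty, let $\sigma(\omega)\in[0,\infty]$ be the infimum of the $K$ for which $(0,0,K)$-points of $f_\omega$ accumulate. Equivalently, $\sigma(\omega)$ is the lower limit of the slope
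$$\limsup_{e'\to e}\frac{(f_\omega(e)-f_\omega(e'))^+}{|e-e'|}$$
as $(e,f_\omega(e))\to(x(\omega),f_\omega(x(\omega)))$. It is measurable by Lemma 2.2.

THEOREM 4.2. *Assume* (B) *and $m=1$. If $\partial^\uparrow I_f(x)\ne\emptyset$, then $\sigma\in X'$. Under $(H_1)$ the converse is true.*

We need three auxiliary results. The first passes from (2.1) to an integral estimate, by discarding the points where large increments lower the functional too much.

LEMMA 4.3. *Assume* (B). *Let $A$ be a moderate set on which $y\in\mathcal X$ is bounded. Let $[z]\le\rho/4$, with $|f(z)|\le1$ on $A$. Suppose that* (2.1) *holds on $A$ at $e=z(\omega)$, with constants $\beta,\lambda,\tau$ and a measurable $K$ such that $\int_AK|u|\le K_0\|u\|$ for all $u$. Let $\kappa$ satisfy* (1.3), *and let $0<\theta\le\rho/2$ and $0<\varepsilon\le1$. Then for every small $t$ there is $A'\subset A$ with $\mu(A\setminus A')\le\kappa\theta$ and*
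$$Q_\varepsilon(A',z,t)\ge\beta\mu(A')-\varepsilon\,(K_0+2\kappa+2M/\theta).$$

PROOF. For $\|v-y\|\le\varepsilon$ put $S(v)=A\cap\{t|v|\ge\lambda\}$. When $t$ is small, (1.3) applied to $t(v-y)$ gives $\mu(S(v))\le\kappa t\varepsilon$. We claim that some $A'\subset A$ with $\mu(A\setminus A')\le\kappa\theta$ satisfies
$$\int_{A'\cap S(v)}f(z+tv)\ge-2Mt\varepsilon/\theta\qquad(\|v-y\|\le\varepsilon).\tag{4.1}$$

If not, let $l=\lfloor\theta/(t\varepsilon)\rfloor\ge\theta/(2t\varepsilon)$. Choose successively $v_1,\dots,v_l$, where $v_k$ violates (4.1) for $A'=A\setminus\bigcup_{j<k}S_j$, and put $S_k=A'\cap S(v_k)$. This is possible because the removed set has measure at most $l\kappa t\varepsilon\le\kappa\theta$. For small $t$, the function $\zeta=\sum_k1_{S_k}(z+tv_k)$ satisfies
$$\|\zeta\|\le\|z\|+t\|y\|+lt\varepsilon\le\rho,\qquad F(\zeta)<-2Mlt\varepsilon/\theta\le-M .$$
This is impossible, and the claim follows.

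On $A'\setminus S(v)$ we have $\Delta_{z,t}(v)\ge\beta-K|v-y|$. On $A'\cap S(v)$ we have $\Delta_{z,t}(v)\ge(f(z+tv)-1)/t$. Integrate and use (4.1), taking $t|\beta|\le1$. ∎

PROPOSITION 4.4. *Assume* (B) *and $\partial^\uparrow F(0)\ne\emptyset$. Let $y\in D$, and let $\beta,K,\lambda$ be constants. Then $g_y\ge\beta$ a.e. on the set where $(y(\omega),\beta,K)$-points of radius $\lambda$ accumulate. Under $(H_1)$ the same is true with unspecified radii.*

PROOF. Otherwise this set contains a moderate set $A$ of positive measure on which $y$ is bounded and $g_y\le\beta-\eta$, for some $\eta>0$. In the second case we take $A$ as in $(H_1)$.

Select $z_n$, vanishing off $A$, whose values on $A$ are points of the given kind with $|z_n|+|f(z_n)|\le1/n$. Then $[z_n]\to0$. There is $A_n\subset A$ with $\mu(A_n)\ge\frac34\mu(A)$ on which (2.1) holds at $z_n$ with constants $\lambda_n,\tau_n$. In the first case $\lambda_n=\lambda$.

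In both cases (1.3) holds for $\lambda_n$ with a $\kappa$ independent of $n$. Fix $\theta\le\rho/2$ with $\kappa\theta\le\mu(A)/4$. For each $\varepsilon\le1$, Lemma 4.3 gives $t_n\to0$ and $A_n'\subset A$ with $\mu(A_n')\ge\mu(A)/2$ such that
$$Q_\varepsilon(A_n',z_n,t_n)-\nu(A_n')\ge\eta\,\mu(A)/2-\varepsilon\,(Kc_A+2\kappa+2M/\theta).$$
For small $\varepsilon$ this contradicts (3.4). ∎

The next lemma concerns a single function. Its proof is a penalization in the manner of Clarke and Yu. S. Ledyaev [4].

LEMMA 4.5. *Let $\varphi:E\to\mathbb R\cup\{\infty\}$ be l.s.c., with $\varphi(0)=0$ and $\beta<\varphi^\uparrow(0;y)<\infty$. Then $(y,\beta,K)$-points accumulate for some $K$. If $\varphi$ is Lipschitz near $0$, they can be taken with a common radius.*

PROOF. Choose $\beta<\beta_1<\varphi^\uparrow(0;y)<b$. By (1.1) there are $\varepsilon>0$ and $(z_n,\varphi(z_n),t_n)\to0$ such that
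$$\varphi(z_n+t_nv)>\varphi(z_n)+\beta_1t_n\qquad(|v-y|\le2\varepsilon).\tag{4.2}$$
Let $V$ be a closed ball around $0$ on which $\varphi\ge-1$, and fix a large $n$. On $V\times[0,t_n]$ put
$$h(e,s)=(|e-z_n-sy|-\varepsilon s)^+,\qquad G(e,s)=\varphi(e)-\beta_1s+k\,h(e,s)^2 .$$
Ekeland's principle [5] gives $(e_n,s_n)$ with $G(e_n,s_n)\le\varphi(z_n)$ which minimizes $G(e,s)+k^{-1}(|e-e_n|+|s-s_n|)$.

Take $k\ge2$ so large that $h_n=h(e_n,s_n)\le\varepsilon t_n$ and $2(1+|y|)/k\le\beta_1-\beta$. Then $s_n<t_n$ by (4.2). As $n\to\infty$ we have $e_n\to0$ and $\limsup\varphi(e_n)\le0$, so $\varphi(e_n)\to0$.

For $t\ge0$ put $\xi=|u-ty|-\varepsilon t$. Then $h(e_n+u,s_n+t)^2\le(h_n+\xi)^2$, and $k\xi^2\le(|u|+t)/k$ when $(u,t)$ is small. With $\kappa_n=2kh_n$, minimality therefore gives, for small $(u,t)$,
$$\varphi(e_n+u)-\varphi(e_n)\ge\beta_1t-\kappa_n\xi-\tfrac2k(|u|+t)\ge(\beta+\kappa_n\varepsilon)t-(\kappa_n+1)|u-ty| .$$
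For large $n$ and small $t$, (1.1) provides $v$ with $|v-y|\le\varepsilon/2$ and $\varphi(e_n+tv)-\varphi(e_n)\le bt$. Taking $u=tv$, we find $\kappa_n\le1+2(b-\beta)/\varepsilon$. So $K=2+2(b-\beta)/\varepsilon$ is suitable.

In particular $\varphi(e_n+ty)\ge\varphi(e_n)+\beta t$ for small $t$. If $\varphi$ is Lipschitz near $0$, this implies (2.1) with $K$ the Lipschitz constant and $\lambda$ independent of $n$. ∎

PROOF OF THEOREM 4.1. Let $y\in D$. Apply Lemma 4.5 and Proposition 4.4 with rational $\beta,K,\lambda$. In case (a) we get $g_y\ge f^\uparrow(0;y)$ a.e. In case (b) we get the same inequality a.e. on $\{f^\uparrow(0;y)<\infty\}$. The opposite inequality is in Proposition 3.7, and integration gives the asserted equalities on $D$. On $\mathcal X_a\setminus D$ both sides are $+\infty$, by part (a) of the main theorem.

In case (a), (3.5) now shows that $\partial^\uparrow f_\omega(0)\subset\Gamma(\omega)$ a.e. Parts (b) and (c) of the main theorem give the formula.

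In case (b), let $e^*\in\partial_Lf_\omega(0)$ be the limit of Fréchet subgradients $e_n^*$ at points $e_n$. These subgradients are bounded. If $\beta<\langle e^*,y(\omega)\rangle$ and $K>\sup|e_n^*|$, then $e_n$ is a $(y(\omega),\beta,K)$-point for large $n$. Proposition 4.4, applied to each $y_j$ in (3.5), gives $\partial_Lf_\omega(0)\subset\Gamma(\omega)$ a.e. ∎

PROOF OF THEOREM 4.2. Suppose that the subdifferential is nonempty. Take $L$ and $(z_n,t_n)$ from Lemma 3.2, with $(z_n,f(z_n))\to0$ a.e. For $u>0$ in the unit ball of $X$ put
$$h_n=t_n^{-1}\Big(f(z_n)-\inf_{|e-z_n|\le t_nu}f(\cdot,e)\Big)\ge0 .$$
Measurable selection gives $\int h_n\le L$.

If $h_n(\omega)<Ku(\omega)$, Ekeland's principle gives a $(0,0,K)$-point $e$ with $|e-z_n(\omega)|<t_nu(\omega)$ and $f_\omega(e)\le f_\omega(z_n(\omega))$. Hence $\sigma u\le\liminf h_n$ a.e. Fatou's lemma yields $\int\sigma u\le L$, so $\sigma\in X'$.

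Conversely, assume $(H_1)$ and $\sigma\in X'$. Put $K=\sigma+w'$ and $y=0$. Select $z_n$ whose values are $(0,0,K(\omega))$-points, with $|z_n|\le w/n$ and $|f(z_n)|\le\min\{1,\pi/n\}$. Choose $A_n$ as in $(H_1)$, with $P(A_n^c)\to0$, on which (2.1) holds at $z_n$ with constant $\lambda_n,\tau_n$.

Apply Lemma 4.3 with $\beta=0$, $\varepsilon=1$, $\theta=\rho/2$ and $\kappa=1/n$. We obtain $t_n\to0$ and sets $A_n'$ with $P(\Omega\setminus A_n')\to0$ such that
$$Q_1(A_n',z_n,t_n)\ge-\|K\|_{X'}-2-4M/\rho .$$
Lemma 3.3 gives a lower bound on the complements of these sets. By Lemma 3.1, $\nu_1(\Omega)>-\infty$. Thus $F^\uparrow(0;0)>-\infty$, and the subdifferential is nonempty. ∎

## 5. Necessity of the hypotheses

Let $m=1$ and $E=\mathbb R$. Call $(f,x)$ *admissible* if $f$ is normal, $I_f(x)$ is finite and (B) holds.

THEOREM 5.1. *Let $X$ be a Banach function space.*

(a) *Inequality* (0.1) *holds for all admissible pairs if and only if $X=X_a$. The same is true of the inclusion $\partial^\uparrow I_f(x)\subset X'(\partial^\uparrow f(x))$.*

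(b) *The inclusion $X'\cap\partial^\uparrow I_f(x)\subset X'(\partial^\uparrow f(x))$ holds for all admissible pairs if and only if $(H_\infty)$ holds.*

(c) *The condition $\sigma\in X'$ implies $\partial^\uparrow I_f(x)\neq\emptyset$ for all admissible pairs if and only if $(H_1)$ holds.*

PROOF. Sufficiency was proved in Sections 3 and 4. For necessity in (a) and (b), take $x=0$ and
$$f(\omega,e)=\begin{cases}0&\text{if }e\le0,\\ \pi(\omega)&\text{if }e=w(\omega)/k\text{ for an integer }k\ge1,\\ \infty&\text{otherwise.}\end{cases}$$
Then $f_\omega^\uparrow(0;\cdot)$ is the indicator of $(-\infty,0]$, and $\partial^\uparrow f_\omega(0)=[0,\infty)$. Since $0$ minimizes $F$, we have $F^\uparrow(0;\cdot)\ge0$.

We show that $D\subset X_a$. Let $y\in D$ and $\varepsilon>0$. Put $z=1_Bw/k$, so that $[z]\le1/k+P(B)$. If $k$ is large and $P(B)$ is small, then for all small $t$ there is $v_t$ with $\|v_t-y\|\le\varepsilon$ and $F(z+tv_t)<\infty$. Now $tv_t\to0$ in measure, and $w(\omega)/k$ is isolated in $\operatorname{dom}f_\omega$. Hence $P(B\cap\{v_t\ne0\})\to0$. The Fatou property gives $\|1_By\|\le\varepsilon$, as required.

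Consequently every functional vanishing on $X_a$ belongs to $\partial^\uparrow F(0)$. If $X\ne X_a$, any $y\le0$ outside $X_a$ violates (0.1). Moreover $\partial^\uparrow F(0)$ then contains a line, whereas $X'(\partial^\uparrow f(0))$ does not. If $(H_\infty)$ fails, an exhaustion argument gives a set $A$ of positive measure on which all elements of $X_a$ vanish. Then $-1_Aw'$ violates the inclusion in (b).

For (c), let $\kappa(A)$ be the upper limit of $\mu(S)/\|1_S\|$ as $S\subset A$ and $0<\mu(S)\to0$. We take it to be $0$ if there are no such sets. If $(H_1)$ fails, there is a moderate set $A$ of positive measure all of whose nonnegligible subsets have $\kappa>0$. It contains no atom, so it splits into sets $A_j$, $j\ge1$, of positive measure.

For each $j$ there is $\theta_j>0$ such that $\kappa(A_j\setminus B)>\theta_j$ whenever $\mu(B)\le\theta_j$. Otherwise we could find sets $B_n$ with $\mu(B_n)$ and $\kappa(A_j\setminus B_n)$ both at most $2^{-n-1}\mu(A_j)$. Then $A_j\setminus\bigcup_{n\ge1}B_n$ would be nonnegligible with $\kappa=0$.

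Put $a_j=\theta_j/j$. Let $f(\omega,e)=-1$ if $\omega\in A_j$ and $|e|\ge a_j$, and $f(\omega,e)=0$ otherwise. The pair $(f,0)$ is admissible and $\sigma=0$. Suppose that $\partial^\uparrow F(0)\ne\emptyset$. Take $L$ and $z_n$ from Lemma 3.2, and fix $j>2L$.

For large $n$, the set $B=A_j\cap\{|z_n|\ge a_j\}$ has measure at most $\theta_j$. So there are sets $S\subset A_j\setminus B$ of arbitrarily small positive measure with $\|1_S\|<\mu(S)/\theta_j$. Replacing $z_n$ by $a_j$ on $S$ lowers $F$ by $\mu(S)$ and moves $z_n$ by at most $2\mu(S)/j$. Lemma 3.2 then gives $j\le2L$, a contradiction. ∎

In the convex case the singular subgradients are normal to $\operatorname{dom}I_f$. The last example shows that without convexity they can occur even when $I_f$ is finite and bounded everywhere.

EXAMPLE 5.2. Let $X$ be a space on $[0,1]$ with $1\in X_a\ne X$, for instance an exponential Orlicz space. Let $x=0$, and let $f(e)=1$ for $e>1$ and $f(e)=0$ otherwise. Then $\partial^\uparrow f(0)=\{0\}$ and $0\in\partial^\uparrow I_f(0)$.

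If $y^+\in X_a$, the choice $v=y-1_By^+$ gives $\gamma(y)=0$, so $y\in D$. Conversely, let $y\in D$, let $\varepsilon>0$, and take $z=1_B$ with $\mu(B)$ small. There are $v_t$ with $\|v_t-y\|\le\varepsilon$ and $\mu(B\cap\{v_t>0\})=O(t)$. The Fatou property gives $\|1_By^+\|\le\varepsilon$.

Thus $D=\{y:y^+\in X_a\}$. By Theorem 4.1, $\partial^\uparrow I_f(0)$ is the nonzero cone of positive functionals vanishing on $X_a$.

## References

1. C. Bennett and R. Sharpley, *Interpolation of operators*. Academic Press, Boston, 1988.
2. C. Castaing and M. Valadier, *Convex analysis and measurable multifunctions*. Lecture Notes in Math. **580**, Springer, Berlin, 1977.
3. F. H. Clarke, *Optimization and nonsmooth analysis*. Wiley, New York, 1983.
4. F. H. Clarke and Yu. S. Ledyaev, *Mean value inequalities in Hilbert space*. Trans. Amer. Math. Soc. **344** (1994), 307–324.
5. I. Ekeland, *On the variational principle*. J. Math. Anal. Appl. **47** (1974), 324–353.
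6. P. Evgeniev, *Decomposability of Clarke's subdifferential of integral functionals on Lebesgue spaces*. arXiv:2612.11621, 2026.
7. P. Evgeniev and M. Minkov, *The Clarke tangent cone to decomposable sets in Lebesgue spaces*. arXiv:2607.03195, 2026.
8. E. Giner, *On the Clarke subdifferential of an integral functional on $L_p$, $1\le p<\infty$*. Canad. Math. Bull. **41** (1998), 41–48.
9. E. Giner, *Clarke and limiting subdifferentials of integral functionals*. J. Convex Anal. **24** (2017), 661–678.
10. E. Giner and J.-P. Penot, *Subdifferentiation of integral functionals*. Math. Program. **168** (2018), 401–431.
11. A. D. Ioffe, *Absolutely continuous subgradients of nonconvex integral functionals*. Nonlinear Anal. **11** (1987), 245–257.
12. J. Komlós, *A generalization of a problem of Steinhaus*. Acta Math. Acad. Sci. Hungar. **18** (1967), 217–229.
13. A. Kozek, *Convex integral functionals on Orlicz spaces*. Comment. Math. Prace Mat. **21** (1980), 109–135.
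14. V. L. Levin, *Convex integral functionals and the theory of lifting*. Russian Math. Surveys **30** (1975), no. 2, 119–184.
15. H. T. Nguyêñ and D. Pączka, *Generalized gradients for locally Lipschitz integral functionals on non-$L^p$-type spaces of measurable functions*. Banach Center Publ. **79** (2008), 135–156.
16. Z. Páles and V. Zeidan, *Characterization of $L^1$-closed decomposable sets in $L^\infty$*. J. Math. Anal. Appl. **238** (1999), 491–515.
17. R. T. Rockafellar, *Integrals which are convex functionals, II*. Pacific J. Math. **39** (1971), 439–469.
18. R. T. Rockafellar, *Generalized directional derivatives and subgradients of nonconvex functions*. Canad. J. Math. **32** (1980), 257–280.
19. J. S. Treiman, *Characterization of Clarke's tangent and normal cones in finite and infinite dimensions*. Nonlinear Anal. **7** (1983), 771–783.
20. K. Yosida and E. Hewitt, *Finitely additive measures*. Trans. Amer. Math. Soc. **72** (1952), 46–66.
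21. A. C. Zaanen, *Integration*. North-Holland, Amsterdam, 1967.
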